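# The exact rate of $L^2$ reweighting for Gaussian samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rousset, Xu and Zitt reweight a Gaussian sample of size $N$ by minimizing a smoothed $\chi^2$ distance to its law. In dimension one, and for bandwidths $h$ close to $1$, they show that the mean squared distance is $o(1/N)$. We determine this quantity up to logarithmic factors, for every bandwidth and every dimension. It equals $N^{-\alpha}\exp(-\kappa(\log N)^{1/3})$, where $\alpha>1$ and $\kappa>0$ are explicit and do not depend on the dimension. We also disprove their conjecture on the size of the optimal weights, and show that a small penalty yields, unconditionally, the variance reduction that the conjecture was meant to provide.

*Key words and phrases.* Variance reduction, kernel quadrature, positive weights, Hermite functions.

## 1. Introduction

### 1.1. The setting

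We wish to estimate $\mathbb E[\phi(X,Y)]$ from independent copies $(X_i,Y_i)$ of $(X,Y)$, knowing that $X$ has the standard Gaussian law $\gamma$ on $\mathbb R^d$. Rousset, Xu and Zitt [RXZ18] consider, for $d=1$, the estimator
$$\Phi_W=\sum_{i=1}^N w_i\,\phi(X_i,Y_i).$$
The weights depend only on $X_1,\dots,X_N$ and lie in the simplex $\Omega=\{w: w_i\ge0,\ \sum_i w_i=1\}$.

Assume that $\phi(X,Y)$ is square integrable, and let $M_\phi(X)$ and $V_\phi(X)$ be its conditional mean and variance given $X$. With $\eta_w=\sum_i w_i\delta_{X_i}$, conditioning on the $X_i$ gives [RXZ18, (4)]
$$\mathrm{MSE}(\Phi_W)=\mathbb E\Big[\sum_i w_i^2V_\phi(X_i)\Big]+\mathbb E\Big[\big(\eta_w(M_\phi)-\gamma(M_\phi)\big)^2\Big].\tag{1}$$
Good weights must therefore bring $\eta_w$ close to $\gamma$ while keeping $\sum_i w_i^2$ small.

### 1.2. The smoothed distance

Fix a bandwidth $h\in(0,1)$ and put
$$\rho=1-h,\qquad \sigma=\sqrt{1-\rho^2}=\sqrt{h(2-h)}.$$
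Let $(H_k)_{k\in\mathbb N^d}$ be the orthonormal Hermite basis of $L^2(\gamma)$, and write $|k|=k_1+\dots+k_d$. Mehler's formula, valid also for complex arguments, reads
$$K(x,y):=\sum_k\rho^{|k|}H_k(x)H_k(y)=\sigma^{-d}\exp\Big(\frac{2\rho\,x\cdot y-\rho^2(x\cdot x+y\cdot y)}{2\sigma^2}\Big).\tag{2}$$
For a linear combination $\nu$ of $\gamma$ and finitely many Dirac masses, the norm used in [RXZ18] is
$$\|\nu\|_h^2=\iint K\,d\nu\,d\nu=\sum_k\rho^{|k|}\nu(H_k)^2.\tag{3}$$
Let $\mathcal H$ be the space of functions $f=\sum_k f_kH_k$ with $\|f\|_{\mathcal H}^2=\sum_k\rho^{-|k|}f_k^2<\infty$. Then $|\nu(f)|\le\|f\|_{\mathcal H}\|\nu\|_h$.

For $\delta\ge0$, the $L^2$ method [RXZ18, Section 3.4] solves
$$\text{minimize: }\ \|\eta_w-\gamma\|_h^2+\delta\sum_i w_i^2\qquad\text{subject to: } w\in\Omega.\tag{4}$$
The objective is strictly convex when the $X_i$ are distinct. We write $w^\delta$ for the almost surely unique solution and $\eta_N^\delta$ for the corresponding measure.

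Theorem 1.9 of [RXZ18] states that $\mathbb E\|\eta_N^0-\gamma\|_h^2=o(1/N)$ if $d=1$ and $h$ exceeds a constant $h_0$. Their variance reduction result for this method (Corollary 1.13) also needs their Conjecture 1.11, which asserts that $N\,\mathbb E\sum_i(w_i^0)^2$ stays bounded.

### 1.3. Main results

Let $-a=-2.338\ldots$ be the largest zero of the Airy function, and define
$$\alpha=\frac{1}{2\sigma}\log\frac{1+\sigma}{1-\sigma},\qquad \kappa=a\,\alpha\,(2\sigma)^{2/3}.$$
Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and $h$.

**Theorem 1.1** (The exact rate). *Let $d\ge1$ and $h\in(0,1)$. There is a constant $C$ such that, for all large $N$,*
$$(\log N)^{-C}\ \le\ \frac{\mathbb E\,\|\eta_N^0-\gamma\|_h^2}{N^{-\alpha}\exp\big(-\kappa(\log N)^{1/3}\big)}\ \le\ (\log N)^{C}.$$
*Almost surely, the same inequalities hold without the expectation for all large $N$.*

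*Remark* 1.2 (On the exponent). Since $\alpha=1+\sigma^2/3+\sigma^4/5+\cdots$, the Monte Carlo rate is beaten by a power of $N$ at every bandwidth. In particular one may take $h_0=0$. For $h=0.05$, $0.5$ and $0.8$, the exponent is about $1.03$, $1.52$ and $2.34$. It tends to infinity as $h\to1$.

The lower bound behind Theorem 1.1 also shows that almost all the optimal weights vanish.

**Theorem 1.3** (The unpenalized weights are sparse). *Let $d=1$ and $h\in(0,1)$. Almost surely, at most $C\max(1,X_1^2,\dots,X_N^2)$ of the weights $w_i^0$ are nonzero. Consequently, for $N\ge2$,*
$$\mathbb E\sum_i(w_i^0)^2\ge\frac{c}{\log N}.$$

Thus Conjecture 1.11 of [RXZ18] fails for every $h\in(0,1)$. Moreover, by (1), if $V_\phi\ge v>0$ then the method with $\delta=0$ has mean square error at least $cv/\log N$. A small penalty removes this defect.

**Theorem 1.4** (The penalized weights). *Let $d\ge1$ and $h\in(0,1)$. For all large $N$, uniformly in $\delta\ge0$,*
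$$\mathbb E\,\|\eta_N^\delta-\gamma\|_h^2+\delta\,\mathbb E\sum_i\Big(w_i^\delta-\frac1N\Big)^2\le N^{-\alpha}e^{C\sqrt{\log N}}+\frac{C\delta}{N\log N}.$$

**Corollary 1.5.** *Let $(\delta_N)$ be bounded, with $\delta_N\ge N^{-\beta}$ for some $\beta<\alpha-1$ and all large $N$. A positive constant is allowed. Then $N\,\mathbb E\sum_i(w_i^{\delta_N})^2\to1$. If $M_\phi\in\mathcal H$ and $V_\phi$ is bounded, the resulting estimator satisfies*
$$N\,\mathrm{MSE}(\Phi_W)\longrightarrow\mathbb E[V_\phi(X)].$$

### 1.4. Conclusion

For plain Monte Carlo, $N$ times the mean square error equals $\mathbb E[V_\phi(X)]+\mathrm{Var}(M_\phi(X))$. The penalized method asymptotically removes the second term, as would the unknown optimal control variate $M_\phi$. No smallness assumption on $V_\phi$ is needed. Taking $\delta_N=N^{-\beta}$ in Theorem 1.4 also shows that every exponent below $\alpha$ is reached with asymptotically uniform weights.

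We do not identify the power of the logarithm in Theorem 1.1. Sparsity is proved only for $d=1$, which is the setting of the conjecture.

### 1.5. Organization

Section 2 discusses earlier work. Theorem 1.1 is proved in Section 3, and the results on the weights in Section 4.

## 2. Comparison with earlier results

### 2.1. Comparison to general bounds for simplex weights

Problem (4) with $\delta=0$ is a kernel quadrature problem. The proof in [RXZ18] matches polynomial moments and requires $h>63/64$. Moment matching on random points is also studied in [HOL22], by means of hypercontractivity.

Liu and Lee [LL17] obtain $o(1/N)$ for kernels with uniformly bounded eigenfunctions, which excludes (2). Li, Dwivedi and Mackey [LDM24, Theorem 2] obtain $o(1/N)$ when the diagonal of the kernel has a finite moment of some order greater than $3$. Here
$$K(x,x)=\sigma^{-d}\exp\Big(\frac{\rho|x|^2}{1+\rho}\Big),\tag{5}$$
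so their theorem applies exactly when $h>4/5$. We know of no earlier $o(1/N)$ bound for $h\le4/5$, and of no earlier determination of the exponent for any $h$.

For bounded kernels with exponentially decaying spectrum, Hayakawa [Hay26] obtains a squared error of order $N^{-2}$ up to logarithms, with high probability. Theorem 1.1 shows that boundedness cannot be dropped from that result. Indeed, for $d=1$ the spectrum of (2) is geometric, yet $\alpha<2$ for $h\le0.7$.

### 2.2. Related constructions and origin of the tools

When the nodes can be chosen freely, rescaled Gauss–Hermite rules for Gaussian kernels are studied in [KS19, KOG21]. Gaussian and Hermite spaces are related by dilations and Gaussian multipliers [GRR24], and Lemma 3.1 is a change of variables of this kind. In our problem the nodes are imposed, and the error is governed by the radius of the sample.

Deriving positive quadrature on scattered points from duality and a gradient bound is a known technique; see [MNW01]. Counting the zeros of an analytic optimality certificate is the idea used by Polyanskiy and Wu [PW20] to bound the support of the nonparametric maximum likelihood estimator. The comparison weights of Section 4.2 are a truncated form of the regression weights of the control variate method; see [PS19].

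## 3. The rate of convergence

### 3.1. Tools on Hermite functions

In dimension one, let $\psi_j(t)=\pi^{-1/4}H_j(\sqrt2\,t)e^{-t^2/2}$. We use the following classical facts [DLMF, Chapter 18]:
$$|\psi_j|\le1,\qquad \int t^2\psi_j^2\,dt=j+\tfrac12,\qquad \psi_{2j}(0)^2=\pi^{-1/2}4^{-j}\binom{2j}{j},\tag{6}$$
$$\psi_j'=\sqrt{2j}\,\psi_{j-1}-t\psi_j=\sqrt{\tfrac j2}\,\psi_{j-1}-\sqrt{\tfrac{j+1}2}\,\psi_{j+1},\qquad \psi_j''=(t^2-2j-1)\psi_j.\tag{7}$$
The tensor products $(\psi_k)_{k\in\mathbb N^d}$ are orthonormal in $L^2(\mathbb R^d,du)$. For $0<s<1$, Mehler's formula becomes
$$\sum_ks^{|k|}\psi_k(u)\psi_k(v)=\big(\pi(1-s^2)\big)^{-d/2}\exp\Big(-\frac{(1+s^2)(|u|^2+|v|^2)-4s\,u\cdot v}{2(1-s^2)}\Big).\tag{8}$$

Unless another measure is indicated, integrals and $L^p$ norms refer to Lebesgue measure. Cauchy–Schwarz with the weight $1+t^2$ in each coordinate gives $\|\psi_k\|_1\le C(1+|k|)^{d/2}$. Set
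$$E_n=\mathrm{span}\{\psi_k:|k|\le n\}=\{P(u)e^{-|u|^2/2}:\deg P\le n\}.$$
This space has dimension at most $(n+1)^d$, and the coefficients of $g\in E_n$ are bounded by $\|g\|_1$. Hence, by (6) and (7),
$$\|g\|_2\le(n+1)^{d/2}\|g\|_1,\qquad \|\nabla g\|_\infty\le C(n+1)^{d+1/2}\|g\|_1\qquad(g\in E_n).\tag{9}$$

We work with the rescaled sample $U_i=X_i/\sqrt\sigma$, whose density is
$$p(u)=(\sigma/2\pi)^{d/2}e^{-\sigma|u|^2/2}.$$
For a measure $\nu$, define $\tilde\nu(g)=\int(g/p)(x/\sqrt\sigma)\,\nu(dx)$, so that $\tilde\gamma$ is Lebesgue measure. Finally, put
$$q=\sqrt{\frac{1-\sigma}{1+\sigma}}=e^{-\alpha\sigma}.$$

**Lemma 3.1** (A second spectral formula). *There is $c_0=c_0(d,h)>0$ such that, for every finitely supported measure $\mu$,*
$$\|\mu-\gamma\|_h^2=c_0\sum_kq^{|k|}\Big(\tilde\mu(\psi_k)-\int\psi_k\Big)^2.$$

*Proof.* By (2) and $\rho^2+\sigma^2=1$,
$$K(\sqrt\sigma u,\sqrt\sigma v)\,p(u)p(v)=(2\pi)^{-d}\exp\Big(-\frac{|u|^2+|v|^2-2\rho\,u\cdot v}{2\sigma}\Big).$$
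We have $(1+q^2)/(1-q^2)=1/\sigma$ and $2q/(1+q^2)=\rho$. The right side is therefore a constant multiple of (8) with $s=q$. Integrate in both variables against $\tilde\mu-\tilde\gamma$. The bounds on $\|\psi_k\|_\infty$ and $\|\psi_k\|_1$ justify termwise integration. $\square$

Coefficients $\lambda_i\ge0$ attached to points $u_i$ form a *positive rule of degree $n$* if $\sum_i\lambda_ig(u_i)=\int g$ for all $g\in E_n$. The *mass* of the rule is $\sum_i\lambda_i$.

**Lemma 3.2** (From rules to weights). *Given a positive rule of degree $n$ and mass $\Lambda$, let $\mu=\sum_i\lambda_ip(u_i)\delta_{\sqrt\sigma u_i}$ and $\Delta=\|\mu-\gamma\|_h$. Then*
$$\Delta^2\le C(1+\Lambda)^2(n+1)^{2d}q^n,\qquad |\mu(1)-1|\le\Delta.$$
*If $\Delta\le1/2$, the probability measure $\mu/\mu(1)$ is at distance at most $4\Delta$ from $\gamma$.*

*Proof.* In Lemma 3.1 the terms with $|k|\le n$ vanish. For the others, use $|\tilde\mu(\psi_k)|\le\Lambda$ and $\|\psi_k\|_1\le C(1+|k|)^{d/2}$. Summation gives the first bound. The second comes from the term $k=0$ in (3). Since $\|\gamma\|_h=1$, the last distance is at most $(\Delta+|\mu(1)-1|)/\mu(1)\le4\Delta$. $\square$

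### 3.2. The critical degree of a ball

Let $B_r$ be the closed ball of radius $r$ centred at the origin. The proof rests on finding, up to a bounded error, the largest degree of a positive rule with nodes in $B_r$. Put $\omega(t)=|t|^{d-1}e^{-t^2/2}$ for $t\in\mathbb R$, and
$$\xi_m=\max\Big\{\frac{\int t^2Q^2\omega}{\int Q^2\omega}:\ Q\ne0\text{ a real polynomial},\ \deg Q\le m-1\Big\}.$$
We also write $\Psi(L)=\exp(-\alpha L-\kappa L^{1/3})$, so that the rate in Theorem 1.1 is $\Psi(\log N)$.

**Lemma 3.3.** *We have $\xi_m=4m-4am^{1/3}+O(1)$. In particular $(\xi_m)$ has bounded increments. If $r\ge1$ and $m=m(r)$ satisfies $\xi_m=r^2+O(1)$, then*
$$c\,\Psi(\sigma r^2/2)\le q^{2m}\le C\,\Psi(\sigma r^2/2).$$

*Proof.* Let $\ell_{j,b}$ be the largest zero of the Laguerre polynomial $L_j^{(b)}$, for fixed $b>-1$. Tricomi's expansion [Tri49], see also [DLMF, §18.16(iv)], states that
$$\ell_{j,b}=z-2^{2/3}a\,z^{1/3}+O(z^{-1/3}),\qquad z=4j+2b+2.$$
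By the $j$-point Gauss rule, $\ell_{j,b}$ is the maximum of
$$\int_0^\infty y\,T(y)^2y^be^{-y}dy\Big/\int_0^\infty T(y)^2y^be^{-y}dy$$
over nonzero polynomials $T$ of degree at most $j-1$.

Since $\omega$ is even, the even and odd parts of $Q$ are orthogonal in both integrals defining $\xi_m$. Writing them as $T(t^2/2)$ and $tT(t^2/2)$ gives, for $m\ge2$,
$$\xi_m=2\max\big(\ell_{\lceil m/2\rceil,\,d/2-1},\ \ell_{\lfloor m/2\rfloor,\,d/2}\big).$$
In both cases $z=2m+O(1)$, which proves the expansion of $\xi_m$.

If $\xi_m=r^2+O(1)$, inversion gives $m=r^2/4+a(r^2/4)^{1/3}+O(1)$. With $L=\sigma r^2/2$, this reads $2\alpha\sigma m=\alpha L+\kappa L^{1/3}+O(1)$. The last claim follows since $q^{2m}=e^{-2\alpha\sigma m}$. $\square$

### 3.3. A lower bound from the radius of the sample

**Proposition 3.4.** *If $R\ge1$ and $\mu$ is a finitely supported probability measure on $B_R$, then*
$$\|\mu-\gamma\|_h^2\ge c\,R^{-6}\,\Psi(R^2/2).$$

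*Proof.* Keeping only the indices $(k_1,0,\dots,0)$ in (3) shows that passing to the first marginal does not increase the distance. We may thus assume $d=1$.

Let $r=R/\sqrt\sigma$, and let $m$ be the least integer with $\xi_m\ge r^2+1$. Then $\xi_m=r^2+O(1)$ and $m\le CR^2$. Choose $Q$ attaining $\xi_m$, with $\int Q^2\omega=1$, and set
$$g(t)=(t^2-r^2)Q(t)^2e^{-t^2/2}\in E_{2m}.$$
We have $\int g=\xi_m-r^2\ge1$. On the other hand $\tilde\mu(g)\le0$, because $\tilde\mu$ is a positive measure on $[-r,r]$.

Also $\|g\|_1\le\xi_m+r^2\le Cm$, so $\|g\|_2\le Cm^{3/2}$ by (9). Cauchy–Schwarz and Lemma 3.1 give
$$1\le\int g-\tilde\mu(g)\le\|g\|_2\Big(\sum_{k\le2m}\Big(\tilde\mu(\psi_k)-\int\psi_k\Big)^2\Big)^{1/2}\le Cm^{3/2}q^{-m}\|\mu-\gamma\|_h.$$
Square this inequality and apply Lemma 3.3. $\square$

### 3.4. Positive rules on scattered points

#### 3.4.1. Plan of the argument

In this subsection $r$ is large and $m$ is the greatest integer with $\xi_m\le r^2-1$. By Lemma 3.3,
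$$r^2=\xi_m+O(1)=4m-4am^{1/3}+O(1),\qquad\text{so that}\quad r^2+1\le4m.\tag{10}$$
A finite set is an *$\varepsilon$-net* of $B_r$ if every point of $B_r$ is within distance $\varepsilon$ of it.

**Proposition 3.5.** *For $r$ large and $\varepsilon=m^{-(2d+4)}$, every $\varepsilon$-net of $B_r$ carries a positive rule of degree $2m$ and mass at most $Cm^{d+3/2}$.*

By duality, we must show that a function of $E_{2m}$ that is nonnegative on the net has a nonnegative integral. The first lemma below treats functions that are nonnegative on the whole ball, with a margin. The second provides a correction that lifts a function above zero between the points of the net.

**Lemma 3.6** (Positivity with a margin). *If $g\in E_{2m}$ is nonnegative on $B_r$, then $\|g\|_1\le2r^2\int g$.*

**Lemma 3.7** (A majorant). *There is a nonnegative $G\in E_{2m}$ such that $G\ge1$ on $B_{2\sqrt m}$ and $\int G\le Cm^{d+3/2}$.*

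#### 3.4.2. Proofs of the two lemmas

*Proof of Lemma 3.6.* Write $g=Pe^{-|u|^2/2}$ and fix a unit vector $\theta$. The polynomial $t\mapsto P(t\theta)$ has degree at most $2m$ and is nonnegative on $[-r,r]$. By the Markov–Lukács theorem [Sze75, Theorem 1.21.1], there are real polynomials $S,Q$ with
$$P(t\theta)=S(t)^2+(r^2-t^2)Q(t)^2,\qquad \deg S\le m,\quad\deg Q\le m-1.$$
Since $\xi_m\le r^2-1$,
$$\int_{\mathbb R} P(t\theta)\,\omega(t)\,dt\ge\int(S^2+Q^2)\,\omega,\qquad \int_{\mathbb R}|P(t\theta)|\,\omega(t)\,dt\le2r^2\int(S^2+Q^2)\,\omega.$$
Combine the two inequalities and integrate over $\theta$. Polar coordinates give the claim. $\square$

*Proof of Lemma 3.7.* Let $G_0(u)=\sum_{|k|\le m}\psi_k(u/\sqrt2)^2$. Then $G_0\in E_{2m}$ and $\int G_0\le Cm^d$.

The sum $\sum_{|k|\le m}\psi_k^2$ does not depend on the choice of an orthonormal basis of the rotation invariant space $E_m$, so $G_0$ is radial. Evaluating it on the first axis, with $t=|u|/\sqrt2$, gives
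$$G_0(u)\ge\pi^{-(d-1)/2}\big(\psi_m(t)^2+\psi_{m-1}(t)^2\big).$$
For $0\le t\le\sqrt{2m}$, consider Sonin's function
$$Z(t)=\psi_m(t)^2+\frac{\psi_m'(t)^2}{2m+1-t^2}.$$
By (7), $Z'(t)=2t\,\psi_m'(t)^2/(2m+1-t^2)^2\ge0$. By (6) and (7), $Z(0)\ge cm^{-1/2}$ for both parities of $m$. The first identity in (7) and Cauchy–Schwarz then give
$$cm^{-1/2}\le Z(t)\le\psi_m(t)^2+\psi_m'(t)^2\le(4m+1)\big(\psi_m(t)^2+\psi_{m-1}(t)^2\big).$$
Hence $G_0\ge cm^{-3/2}$ on $B_{2\sqrt m}$, and we take $G=Cm^{3/2}G_0$. $\square$

#### 3.4.3. Proof of Proposition 3.5

Discard the points outside $B_{r+\varepsilon}$. The remaining points $u_i$ still form an $\varepsilon$-net, and by (10) they lie in $B_{2\sqrt m}$.

Let $g\in E_{2m}$ satisfy $\|g\|_1=1$ and $g(u_i)\ge0$ for all $i$. By (9), $g\ge-\tau$ on $B_r$, where $\tau=Cm^{d+1/2}\varepsilon$. Thus $g+\tau G\ge0$ on $B_r$. Put $b=\tau\int G$, so that $b\le Cm^{-2}$. Lemma 3.6 and (10) yield
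$$1-b\le\|g+\tau G\|_1\le8m\Big(\int g+b\Big).$$
For large $m$, this forces $\int g>0$.

By Farkas' lemma, the functional $g\mapsto\int g$ on $E_{2m}$ is therefore a nonnegative combination $\sum_i\lambda_ig(u_i)$ of evaluations. Its mass satisfies $\sum_i\lambda_i\le\sum_i\lambda_iG(u_i)=\int G$. $\square$

### 3.5. End of the proof of Theorem 1.1

Let $L=\log N$. We use repeatedly that $\Psi(L+O(\log L))=\Psi(L)L^{O(1)}$.

*Step 1: the lower bounds.* For $y\ge1$ we have $\mathbb P[|X|^2>y]\le Cy^{d/2}e^{-y/2}$. With $y_i=2\log i+(d+4)\log\log i$, the probabilities $\mathbb P[|X_i|^2>y_i]$, $i\ge3$, are summable. By Borel–Cantelli, almost surely $\max_{i\le N}|X_i|^2\le y_N$ for all large $N$.

Proposition 3.4 then gives $\|\eta_N^0-\gamma\|_h^2\ge L^{-C}\Psi(L)$ for all large $N$, with a deterministic $C$. The probability of this inequality tends to $1$, so the lower bound in expectation follows as well.

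*Step 2: the sample is a net.* Define $r$ by
$$\sigma r^2/2=L-A\log L,\qquad A=d(2d+4)+3,\tag{11}$$
and take $m$ and $\varepsilon$ as in Section 3.4. Then $cL\le m\le CL$.

Cover $B_r$ by at most $(Cr/\varepsilon)^d$ balls of radius $\varepsilon/2$ with centres in $B_r$. On these balls $p\ge cL^A/N$. A given ball thus contains none of the $U_i$ with probability at most $\exp(-c\,\varepsilon^dL^A)\le\exp(-cL^3)$. For large $N$, the $U_i$ therefore form an $\varepsilon$-net of $B_r$ outside an event of probability at most $e^{-L^2}$.

When they do, Proposition 3.5 and Lemmas 3.2 and 3.3 give a probability measure on the sample whose squared distance to $\gamma$ is at most $Cm^Cq^{2m}\le L^C\Psi(L)$. By optimality,
$$\|\eta_N^0-\gamma\|_h^2\le L^C\Psi(L).$$
Since $\sum_Ne^{-(\log N)^2}<\infty$, this holds almost surely for all large $N$.

*Step 3: the exceptional event.* Let $\bar\eta_N$ be the unweighted empirical measure. By (3) and convexity,
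$$\|\bar\eta_N-\gamma\|_h^2\le\frac1N\sum_iK(X_i,X_i).$$
Since $\rho/(1+\rho)<1/2$, formula (5) shows that $K(X,X)$ has a finite moment of some order greater than $1$. Hölder's inequality gives
$$\mathbb E\big[\|\bar\eta_N-\gamma\|_h^2\mathbf 1_{\mathcal E}\big]\le Ce^{-cL^2}\qquad\text{whenever }\mathbb P[\mathcal E]\le e^{-L^2}.\tag{12}$$
As $\|\eta_N^0-\gamma\|_h\le\|\bar\eta_N-\gamma\|_h$, the exceptional event of Step 2 contributes $o(\Psi(L))$ to the expectation. $\square$

## 4. The optimal weights

### 4.1. Sparsity without a penalty

Here $d=1$. We first show that a function of $\mathcal H$ with many zeros has a small Gaussian mean.

**Lemma 4.1.** *Let $T\ge1$. If $\|F\|_{\mathcal H}=1$ and $F$ has $J$ distinct zeros in $[-T,T]$, then*
$$|\gamma(F)|\le2^{-J}e^{CT^2}+e^{-T^2/4}.$$

*Proof.* By Cauchy–Schwarz and (2), the Hermite series of $F$ defines an entire function with
$$|F(z)|^2\le K(z,\bar z)\le\sigma^{-1}e^{\rho|z|^2/(1-\rho)}.$$
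Let $z_1,\dots,z_J$ be the given zeros. Apply the maximum principle to $F(z)/\prod_j(z-z_j)$ on the disc of radius $5T$. For $x\in[-T,T]$ we obtain
$$|F(x)|\le\Big(\frac{2T}{4T}\Big)^J\max_{|z|=5T}|F(z)|\le2^{-J}e^{CT^2}.$$
The contribution of $\{|x|>T\}$ to $\gamma(|F|)$ is at most $\|F\|_{L^2(\gamma)}\,\gamma(|x|>T)^{1/2}\le e^{-T^2/4}$. $\square$

*Proof of Theorem 1.3.* Let $R=\max(1,|X_1|,\dots,|X_N|)$ and $\Delta=\|\eta_N^0-\gamma\|_h$, and let $J$ be the number of nonzero weights. Consider
$$f(x)=\sum_iw_i^0K(x,X_i)-1=\sum_{k\ge1}\rho^k\,\eta_N^0(H_k)\,H_k(x).$$
It satisfies $\gamma(f)=0$ and $\eta_N^0(f)=\|f\|_{\mathcal H}^2=\Delta^2$.

The derivative of $\|\eta_w-\gamma\|_h^2$ with respect to $w_i$, at $w^0$, is $2f(X_i)$. Optimality on the simplex forces $f$ to take the same value at all points of positive weight, and this value must be $\eta_N^0(f)=\Delta^2$. Therefore
$$F=\frac{f-\Delta^2}{\Delta\sqrt{1+\Delta^2}}$$
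has norm one in $\mathcal H$ and at least $J$ distinct zeros in $[-R,R]$.

By Proposition 3.4, $\Delta>0$ and there is $C_1=C_1(h)>0$ such that
$$|\gamma(F)|=\frac{\Delta}{\sqrt{1+\Delta^2}}\ge e^{-C_1R^2}.$$
Apply Lemma 4.1 with $T^2=4(C_1+1)R^2$. Since $e^{-T^2/4}\le\frac12e^{-C_1R^2}$, we get $\frac12e^{-C_1R^2}\le2^{-J}e^{CR^2}$, that is, $J\le CR^2$.

Finally, $\sum_i(w_i^0)^2\ge1/J$ and $\mathbb E[R^2]\le C\log N$. Jensen's inequality gives
$$\mathbb E\sum_i(w_i^0)^2\ge\frac1{\mathbb E[J]}\ge\frac{c}{\log N}.\qquad\square$$

*Remark* 4.2 (On unconstrained weights). Suppose that the weights are optimized over $\mathbb R^N$, and let $\Delta$ be the resulting distance. Then $f=\sum_iw_iK(\cdot,X_i)-1$ vanishes at all $N$ points, and $\|f\|_{\mathcal H}^2=-\gamma(f)=\Delta^2$. Lemma 4.1, with $T^2$ a small multiple of $N$, shows that almost surely $\Delta\le e^{-cN}$ for all large $N$. For $d=1$, the polynomial rate in Theorem 1.1 is thus due to the simplex constraint.

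### 4.2. Nearly uniform weights with a penalty

We lower the degree slightly below the critical one. The functions of $E_n$ are then concentrated inside the ball filled by the sample, and a small correction of the uniform weights integrates them exactly.

*Proof of Theorem 1.4.* Keep $L=\log N$ and $r$ as in (11), and put $n=\lfloor r^2/2-r\rfloor$. Then
$$D:=\dim E_n\le CL^d,\qquad q^n\le N^{-\alpha}e^{C\sqrt L}.\tag{13}$$

*Step 1: the tails.* Let $\tau=r^{-2/3}$. Formula (8) with $v=u$ and $s=e^{-2\tau}$ gives, for $|k|\le n$,
$$\psi_k(u)^2\le C\tau^{-d/2}\exp\big(2n\tau-|u|^2\tanh\tau\big).$$
Since $\tanh\tau\ge\tau-\tau^3/3$, we have $2n\tau-r^2\tanh\tau\le-2r^{1/3}+1/3$. Taking square roots and integrating,
$$\int_{|u|>r}|\psi_k|\le C\tau^{-d/4}e^{-r^{1/3}}\int_{|u|>r}e^{-(|u|^2-r^2)(\tanh\tau)/2}\,du\le Cr^Ce^{-r^{1/3}}.$$
For large $N$ this is at most $\zeta:=L^{-d-1}$. The same bound holds for $\psi_k\psi_l$, because $|\psi_l|\le1$.

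*Step 2: concentration.* Define
$$I_N(g)=\frac1N\sum_i\mathbf 1_{\{|U_i|\le r\}}\frac{g(U_i)}{p(U_i)}.$$
If $|g|\le1$, the summands have mean $\int_{B_r}g$, are bounded by $CNL^{-A}$, and have second moment at most $CNL^{-A+d/2}$. Bernstein's inequality yields
$$\mathbb P\Big[\Big|I_N(g)-\int_{B_r}g\Big|>\zeta\Big]\le2\exp\big(-c\,\zeta^2L^{A-d/2}\big)\le2e^{-cL^3}.$$
Apply this to the functions $1$, $\psi_k$ and $\psi_k\psi_l$, for $|k|,|l|\le n$. Set
$$\Gamma_{kl}=I_N(\psi_k\psi_l),\qquad b_k=\int\psi_k-I_N(\psi_k).$$
By Step 1, outside an event $\mathcal E$ of probability at most $e^{-L^2}$,
$$|\Gamma_{kl}-\mathbf 1_{k=l}|\le2\zeta,\qquad|b_k|\le2\zeta,\qquad I_N(1)\le CL^{d/2}.$$

*Step 3: comparison weights.* Outside $\mathcal E$, the operator norm of $\Gamma-\mathrm{Id}$ on $\ell^\infty$ is at most $2D\zeta\le1/2$. The system $\Gamma y=b$ therefore has a solution with $\max_k|y_k|\le4\zeta$. The function $v=\sum_{|k|\le n}y_k\psi_k$ satisfies $\|v\|_\infty\le4D\zeta\le C/L$. Hence the coefficients
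$$\lambda_i=\mathbf 1_{\{|U_i|\le r\}}\frac{1+v(U_i)}{N\,p(U_i)}$$
are nonnegative, and for $|k|\le n$,
$$\sum_i\lambda_i\psi_k(U_i)=I_N(\psi_k)+(\Gamma y)_k=\int\psi_k.$$
They form a positive rule of degree $n$, with mass at most $2I_N(1)\le CL^{d/2}$.

Let $w'\in\Omega$ be proportional to $(\lambda_ip(U_i))_i$. Lemma 3.2 and (13) give
$$\|\eta_{w'}-\gamma\|_h^2\le N^{-\alpha}e^{C\sqrt L},\qquad \max_iw_i'\le\frac{1+C/L}{N}.$$
On $\Omega$ we have $\sum_i(w_i-1/N)^2=\sum_iw_i^2-1/N$. In particular,
$$\sum_i\Big(w_i'-\frac1N\Big)^2\le\max_iw_i'-\frac1N\le\frac{C}{NL}.$$

*Step 4: conclusion.* By the same identity, $w^\delta$ minimizes $\|\eta_w-\gamma\|_h^2+\delta\sum_i(w_i-1/N)^2$ over $\Omega$. Compare it with $w'$ outside $\mathcal E$, and with the uniform weights on $\mathcal E$. Taking expectations and using (12) proves the theorem. $\square$

### 4.3. Proof of Corollary 1.5

Write $w=w^{\delta_N}$. Theorem 1.4 gives
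$$N\,\mathbb E\sum_i\Big(w_i-\frac1N\Big)^2\le N^{1+\beta-\alpha}e^{C\sqrt{\log N}}+\frac{C}{\log N}\longrightarrow0,$$
which is the first claim. Since $\alpha>1$ and $(\delta_N)$ is bounded, it also gives $N\,\mathbb E\|\eta_w-\gamma\|_h^2\to0$.

The second term in (1) is at most $\|M_\phi\|_{\mathcal H}^2\,\mathbb E\|\eta_w-\gamma\|_h^2=o(1/N)$. For the first term, apply the triangle inequality for the seminorm $z\mapsto(\mathbb E\sum_iz_i^2V_\phi(X_i))^{1/2}$:
$$\Big|\Big(N\,\mathbb E\sum_iw_i^2V_\phi(X_i)\Big)^{1/2}-\big(\mathbb E[V_\phi(X)]\big)^{1/2}\Big|\le\Big(\|V_\phi\|_\infty\,N\,\mathbb E\sum_i\Big(w_i-\frac1N\Big)^2\Big)^{1/2}.$$
The right side tends to zero. $\square$
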